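\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{condition}{Condition}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\given}{\,|\,}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of asymptotic posterior normality\\
for the generalized extreme value distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian analyses of extremes commonly rest on the generalized extreme value
(GEV) distribution, whose support moves with its parameters. A theorem of Zhang
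and Shaby states that the standardized posterior from $n$ independent GEV
observations is nevertheless asymptotically normal, almost surely, when the shape
exceeds $-1/2$. It covers proper priors and a class of improper ones. Their
argument estimates the integrated likelihood over five regions and draws on a
separate study of the maximum likelihood estimator. Here we give a short
self-contained proof, with convergence in total variation. One test based on the
empirical distribution function disposes of everything outside a shrinking ball,
and Cauchy's estimate controls the Hessian inside it. Positive, zero and negative
shapes are treated together, and no earlier result on the GEV likelihood is used.
\end{abstract}

\noindent\textbf{Keywords:} Bernstein--von Mises theorem; improper priors;
parameter-dependent support

\section{Introduction}\label{sec:intro}

The generalized extreme value (GEV) distributions are the limit laws of
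normalized maxima, and they are routinely fitted by Bayesian methods, often with
improper priors \citep{northrop2016}. With $\btheta=(\tau,\mu,\xi)$ denoting
scale, location and shape, the distribution function is
\[
P_{\btheta}(y)=\exp\{-t_{\btheta}(y)\},\qquad
t_{\btheta}(y)=
\begin{cases}
\{1+\xi(y-\mu)/\tau\}^{-1/\xi},&\xi\neq0,\\
\exp\{-(y-\mu)/\tau\},&\xi=0,
\end{cases}
\]
on the support $\{y:\tau+\xi(y-\mu)>0\}$. Let $p(y\given\btheta)$ be the density,
and let $\Theta=\{\btheta:\tau>0,\ \mu\in\R,\ \xi>-1/2\}$. A sample
$\boldsymbol Y_n=(Y_1,\dots,Y_n)$ has log-likelihood
$L_n(\btheta)=\sum_{i=1}^n\log p(Y_i\given\btheta)$, and a prior density $\pi$
leads to the posterior density
\begin{equation}\label{eqn:posterior}
\pi_n(\btheta)=e^{L_n(\btheta)}\pi(\btheta)/C_n,\qquad
C_n=\int_\Theta e^{L_n(\btheta)}\pi(\btheta)\,d\btheta .
\end{equation}
In a regular model, $\pi_n$ is approximately normal around the maximum likelihood
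estimator (MLE). The classical proofs assume a fixed support, so they do not
apply to the GEV.

On the frequentist side, \citet{dombry2015} obtained a consistent local MLE, and
\citet{bucher2017} and \citet{dombry2019} proved its asymptotic normality.
\citet{zhang2022} studied its uniqueness and global optimality. Building on that
study, \citet{zhang2021} gave the almost sure posterior normality theorem that is
our subject. They split the complement of a ball into five regions and bound the
integrated likelihood on each, using an open cover, Carlson's $R$-function,
incomplete gamma functions and spacings of order statistics. The case of a
positive true shape is written out, and the other two are outlined.

Later work has concerned block maxima that are only approximately GEV.
\citet{padoan2024} combine tests with contiguity to obtain a Bernstein--von Mises
theorem for data-dependent priors, and \citet{carl2025} treat time series by
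means of local and global bounds on the log-likelihood. These theorems assume
proper priors and give convergence in probability. The general theorem of
\citet[Theorem~10.1]{vdv1998}, whose differentiability hypothesis was checked for
the GEV by \citet{bucher2017}, also gives convergence only in probability.

In this paper we prove the almost sure theorem directly, improper priors
included. Apart from textbook analysis and probability, the proof uses only the
Dvoretzky--Kiefer--Wolfowitz inequality.

\section{Main results}\label{sec:main}

Fix the true parameter $\btheta_0=(\tau_0,\mu_0,\xi_0)\in\Theta$ and any compact
neighborhood $K\subset\Theta$ of $\btheta_0$. As in \citet{bucher2017} and
\citet{zhang2021}, a \emph{local MLE} $\hat\btheta_n$ is a maximizer of $L_n$
over $K$. We allow the following priors.

\begin{condition}\label{cond:prior}
The measurable function $\pi:\Theta\to[0,\infty)$ is positive and continuous at
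$\btheta_0$. Moreover, either (a) $\pi$ is integrable, or (b)
$\pi(\btheta)\le C(1+|\xi|)^{\rho}/\tau$ for some constants $C,\rho\ge0$.
\end{condition}

\begin{thm}\label{thm:main}
Let $Y_1,Y_2,\dots$ be independent with distribution $P_{\btheta_0}$, where
$\btheta_0\in\Theta$. Let $\hat\btheta_n$ be a local MLE, and let $\pi$ satisfy
Condition~\ref{cond:prior}. Then the following holds almost surely. For all large
$n$, we have $0<C_n<\infty$, and $\Sigma_n=\{-L_n''(\hat\btheta_n)\}^{-1}$ exists
and is positive definite. Furthermore,
\begin{equation}\label{eqn:main}
\sup_{A}\left|\mathcal P\left(\Sigma_n^{-1/2}(\btheta-\hat\btheta_n)\in A
\,\middle|\,\boldsymbol Y_n\right)-\Psi(A)\right|\to0,\qquad n\to\infty,
\end{equation}
where $A$ ranges over the Borel subsets of $\R^3$ and $\Psi$ is the standard
normal law.
\end{thm}

Taking $A$ to be an orthant gives Theorem~2.1 of \citet{zhang2021}. Their proper
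priors fall under (a). Their improper priors are $g(\xi)/\tau$, with $g$ bounded
on bounded intervals and regularly varying at infinity with some index $\alpha$.
Such a $g$ is $o(\xi^{\alpha+1})$ \citep[Proposition~1.3.6]{bingham1987}, so (b)
holds. Positivity and continuity at $\btheta_0$ are hypotheses of their
Lemma~3.1, from which their theorem is deduced, and we have moved them into the
statement. Some such assumption is unavoidable, since a $g$ that vanishes near
$\xi_0$ leaves no posterior mass there.

Section~\ref{sec:conditions} reduces the theorem to three conditions on the
likelihood. Section~\ref{sec:proof} verifies them for the GEV, and
Section~\ref{sec:discussion} records some by-products. Three short proofs are
placed in the appendices.

\section{Sufficient conditions for asymptotic posterior normality}
\label{sec:conditions}

This section is deterministic. Let $\Phi\subset\R^k$ be open, and let
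$K\subset\Phi$ be a compact neighborhood of $\bphi_0$. Let
$L_n:\Phi\to[-\infty,\infty)$ be measurable and finite at $\bphi_0$. Write $B_r$
for the open ball of radius $r$ about $\bphi_0$, and
\[
R_n(\bphi)=\exp\{L_n(\bphi)-L_n(\bphi_0)\}
\]
for the likelihood ratio. The posterior is defined as in \eqref{eqn:posterior}.

\begin{lemma}\label{lem:conditions}
Let $\hat\bphi_n$ maximize $L_n$ over $K$, and let the prior density $\pi$ be
positive and continuous at $\bphi_0$. Put $r_n=n^{-1/q}$ for some $q>2$. Suppose
that there are a matrix $J$ and a constant $\kappa>0$ with the following
properties.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} For all large $n$, $L_n$ is finite and twice continuously
differentiable on $B_{2r_n}$, and
$\sup_{B_{2r_n}}\|n^{-1}L_n''+J\|\to0$.
\item\label{S2} For all large $n$,
$\sup_{K\setminus B_{r_n}}R_n\le\exp(-\kappa nr_n^2)$.
\item\label{S3} For all large $n$,
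$\int_{\Phi\setminus B_{r_n}}R_n(\bphi)\pi(\bphi)\,d\bphi\le\exp(-\kappa nr_n^2)$.
\end{enumerate}
Then $J$ is positive definite, and the conclusions of Theorem~\ref{thm:main} hold
for $\bphi$, with $\R^k$ in place of $\R^3$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:laplace}.
\end{proof}

The lemma is a form of Laplace's method, in the tradition of \citet{walker1969},
\citet{chen1985} and \citet{miller2021}. Condition~\ref{S1} makes $L_n$ nearly
quadratic on a ball much wider than $n^{-1/2}$, and \ref{S3} removes the mass
outside that ball. Condition~\ref{S2} places the MLE in the ball. It also forces
$J$ to be positive definite, so we never need to compute the Fisher information
or to estimate the score.

\section{Proof of asymptotic posterior normality for the GEV distributions}
\label{sec:proof}

Since $\xi_0>-1/2$, we can fix $q$ such that
\begin{equation}\label{eqn:q}
q>2,\qquad q\xi_0>-1 .
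\end{equation}
Set $r_n=n^{-1/q}$, so that $nr_n^2$ is a positive power of $n$. The notation
$B_r$ and $R_n$ now refers to $\btheta_0$. Let $K^*$ be the convex hull of $K$,
which is a compact subset of $\Theta$. In this section and in
Appendix~\ref{app:compact}, $C$ denotes a constant that depends only on $K$ and
$\btheta_0$ and may change at each occurrence.

With $t=t_{\btheta}(y)$, the density on the support is
\begin{equation}\label{eqn:density}
p(y\given\btheta)=\frac{te^{-t}}{\tau+\xi(y-\mu)}=\tau^{-1}t^{1+\xi}e^{-t}.
\end{equation}
For each $y$, it is continuous in $\btheta$ on all of $\Theta$. Indeed, as
$\btheta$ approaches a point at which $\tau+\xi(y-\mu)=0$, the value $t$ tends to
$0$ or $\infty$, and \eqref{eqn:density} tends to $0$. In particular, a local MLE
exists.

The variables $T_i=t_{\btheta_0}(Y_i)=-\log P_{\btheta_0}(Y_i)$ are standard
exponential. We shall twice use a familiar consequence of the Borel--Cantelli
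lemma: for identically distributed $X_i\ge0$,
\begin{equation}\label{eqn:max}
EX_1<\infty\quad\Longrightarrow\quad\max_{i\le n}X_i=o(n)\quad\text{a.s.}
\end{equation}

\subsection{Smoothness}\label{sec:smooth}

Write $l_{\btheta}(y)=\log p(y\given\btheta)$. \citet{bucher2017} and
\citet{dombry2019} bound the derivatives of $l_{\btheta}$ by computing them. It
is quicker to bound $l_{\btheta}$ itself for complex $\btheta$.

\begin{lemma}\label{lem:derivatives}
There is a $\delta>0$ with the following property. Let $\btheta\in K^*$ and
$p(y\given\btheta)>0$, and put
\[
t=t_{\btheta}(y),\qquad M=(1+|\log t|)^2(1+t^{\xi}).
\]
Then $\tilde\btheta\mapsto l_{\tilde\btheta}(y)$ is finite and smooth on the ball
$\|\tilde\btheta-\btheta\|<\delta/M$. On that ball, its partial derivatives of
order $j=1,2,3$ are bounded in absolute value by $C(1+t)M^j$.
\end{lemma}

\begin{proof}
Put $z=y-\mu$, $u=-\log t$ and $\lambda=1+|u|$. For $0\le s\le1$, let
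$D_s=\tau+s\xi z$, which is positive. For every shape, including $\xi=0$,
\begin{equation}\label{eqn:representation}
u=\int_0^1\frac{z\,ds}{D_s},\qquad l_{\btheta}(y)=-\log D_1-u-e^{-u}.
\end{equation}
We also have $1/D_1=t^\xi/\tau$ and $z/D_1=\int_0^ue^{-\xi v}\,dv$, so that
$|z|/D_1\le|u|(1+t^\xi)$. A ratio of affine functions is monotone on an interval
where its denominator is positive. Hence
\begin{equation}\label{eqn:ratio}
\frac{1+s|z|}{D_s}\le\max\left\{\frac1\tau,\frac{1+|z|}{D_1}\right\}
\le C\lambda(1+t^\xi)=\frac{CM}{\lambda},\qquad0\le s\le1 .
\end{equation}

Now let $\tilde\btheta\in\mathbb C^3$ satisfy
$\|\tilde\btheta-\btheta\|<2\delta/M$, where $\delta\le1$, and put
$\tilde D_s=\tilde\tau+s\tilde\xi(y-\tilde\mu)$. By \eqref{eqn:ratio} and
$M\ge1$,
\[
|\tilde D_s-D_s|
=\bigl|(\tilde\tau-\tau)+sz(\tilde\xi-\xi)-s\tilde\xi(\tilde\mu-\mu)\bigr|
\le\frac{C\delta(1+s|z|)}{M}\le\frac{C\delta D_s}{\lambda}.
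\]
Fix $\delta$ so small that the last bound is at most $D_s/(2\lambda)$, and that
all real points within $2\delta$ of $K^*$ lie in $\Theta$. Then
$\operatorname{Re}\tilde D_s\ge D_s/2$ and
$|1/\tilde D_s-1/D_s|\le1/(\lambda D_s)$. Therefore
$\tilde u=\int_0^1(y-\tilde\mu)\tilde D_s^{-1}\,ds$ is holomorphic in
$\tilde\btheta$ and, by \eqref{eqn:ratio} again,
\[
|\tilde u-u|\le\int_0^1\frac{|z|\,ds}{\lambda D_s}
+|\tilde\mu-\mu|\int_0^1\frac{2\,ds}{D_s}
\le\frac{|u|}{\lambda}+\frac{C\delta}{\lambda}\le C .
\]
It follows that
\[
-\log(\tilde D_1/D_1)-(\tilde u-u)-t\{e^{-(\tilde u-u)}-1\}
\]
is holomorphic on the complex ball, with modulus at most $C(1+t)$. At real points
it equals $l_{\tilde\btheta}(y)-l_{\btheta}(y)$, by \eqref{eqn:representation}.
Cauchy's estimate on polydiscs of radius $\delta/(2M)$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:hessian}
Condition~\ref{S1} holds almost surely, with $J=-E\,l''_{\btheta_0}(Y_1)$, where
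primes denote derivatives in $\btheta$.
\end{corollary}

\begin{proof}
Let $M_i=(1+|\log T_i|)^2(1+T_i^{\xi_0})$. Since $T_1$ is exponential and
$q\xi_0>-1$, we have $E\{(1+T_1)M_1^q\}<\infty$. By \eqref{eqn:max},
$r_n\max_{i\le n}M_i\to0$ almost surely. For large $n$, the bounds of
Lemma~\ref{lem:derivatives} with $\btheta=\btheta_0$ and $y=Y_i$ thus hold
throughout $B_{2r_n}$, for every $i\le n$. The case $j=3$, the mean value theorem
and the strong law of large numbers give
\[
\sup_{\btheta\in B_{2r_n}}\frac1n\|L_n''(\btheta)-L_n''(\btheta_0)\|
\le C\Bigl(r_n\max_{i\le n}M_i\Bigr)\,\frac1n\sum_{i=1}^n(1+T_i)M_i^2\to0
\quad\text{a.s.}
\]
The case $j=2$ shows that $l''_{\btheta_0}(Y_1)$ is integrable, so
$n^{-1}L_n''(\btheta_0)\to-J$ almost surely.
\end{proof}

\begin{remark}\upshape
The radii allowed by \eqref{eqn:q} are those of
\citet[Proposition~2.1]{dombry2019}, who prove convergence in probability of the
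Hessian for block maxima. The radius has to shrink. Every fixed ball about
$\btheta_0$ contains a parameter whose support eventually misses an observation,
and $L_n=-\infty$ there. This is why we do not use the fixed-radius smoothness
condition of \citet{chen1985}.
\end{remark}

\subsection{Consistency of the local MLE and of the posterior distribution}
\label{sec:consistency}

\citet{zhang2021} set aside the method of tests because suitable tests appeared
hard to find for the GEV. The next lemma supplies them on the whole of $\Theta$.
It recovers the parameter from three quantiles, a device due to
\citet{pickands1975}.

\begin{lemma}\label{lem:separation}
There is a $c_0>0$ such that
$\|P_{\btheta}-P_{\btheta_0}\|_\infty\ge c_0\min\{\|\btheta-\btheta_0\|,1\}$ for
all $\btheta\in\Theta$.
\end{lemma}

\begin{proof}
For $j=0,1,2$, the quantile of $P_{\btheta}$ at level $w_j=\exp(-e^{-j})$ is
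$x_j(\btheta)=\mu+\tau\int_0^je^{\xi v}\,dv$. The formulas
\[
\mu=x_0,\qquad\xi=\log\frac{x_2-x_1}{x_1-x_0},\qquad
\tau=\frac{x_1-x_0}{\int_0^1e^{\xi v}\,dv}
\]
express $\btheta$ as a smooth function on the open set $\{x_0<x_1<x_2\}$. Let
$d=\|P_{\btheta}-P_{\btheta_0}\|_\infty$, so that
$|P_{\btheta_0}\{x_j(\btheta)\}-w_j|\le d$. The quantile function of
$P_{\btheta_0}$ is smooth on $(0,1)$, and smooth functions are locally Lipschitz.
So there is a $d_0>0$ such that $d\le d_0$ implies first
$|x_j(\btheta)-x_j(\btheta_0)|\le Cd$ for each $j$, and then
$\|\btheta-\btheta_0\|\le Cd$. Take $c_0=\min\{d_0,1/C\}$.
\end{proof}

Let $\mathbb F_n$ be the empirical distribution function of $n$ independent
observations from a continuous distribution function $F$. The inequality of
\citet{dkw1956}, with the constant of \citet{massart1990}, states that
\begin{equation}\label{eqn:dkw}
\mathcal P(\|\mathbb F_n-F\|_\infty\ge\epsilon)\le2e^{-2n\epsilon^2},
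\qquad\epsilon>0 .
\end{equation}
We insert it into the testing argument of \citet{schwartz1965}; see also
\citet[Section~10.2]{vdv1998}.

\begin{lemma}\label{lem:test}
Let $\epsilon_n>0$ satisfy $n\epsilon_n^2/\log n\to\infty$. Let $\nu_n$ be
nonrandom measures on $\Theta$ whose total masses grow at most polynomially in
$n$. Let $f_n(y\given\btheta)$ be jointly measurable probability densities in
$y$, whose distribution functions $F_{n,\btheta}$ satisfy
$\|F_{n,\btheta}-P_{\btheta_0}\|_\infty\ge2\epsilon_n$ for $\nu_n$-almost every
$\btheta$. Then almost surely, for all large $n$,
\[
Z_n:=\int\prod_{i=1}^n\frac{f_n(Y_i\given\btheta)}{p(Y_i\given\btheta_0)}
\,\nu_n(d\btheta)\le e^{-n\epsilon_n^2}.
\]
\end{lemma}

\begin{proof}
Let $A_n\subset\R^n$ be the set of samples with
$\|\mathbb F_n-P_{\btheta_0}\|_\infty<\epsilon_n$. On $A_n$ we have
$\|\mathbb F_n-F_{n,\btheta}\|_\infty\ge\epsilon_n$ for $\nu_n$-almost every
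$\btheta$. Tonelli's theorem and \eqref{eqn:dkw} with $F=F_{n,\btheta}$ give
\[
E\{Z_n\mathbf 1_{A_n}(\boldsymbol Y_n)\}
\le\int\!\!\int_{A_n}\prod_{i=1}^nf_n(y_i\given\btheta)\,d\boldsymbol y\,
\nu_n(d\btheta)\le2\nu_n(\Theta)e^{-2n\epsilon_n^2}.
\]
The first inequality only drops the restriction of each $y_i$ to the support of
$P_{\btheta_0}$, so no common support is needed. By \eqref{eqn:dkw} with
$F=P_{\btheta_0}$ and Markov's inequality,
\[
\mathcal P(Z_n>e^{-n\epsilon_n^2})
\le2e^{-2n\epsilon_n^2}+2\nu_n(\Theta)e^{-n\epsilon_n^2}.
\]
The right-hand side is summable, and the Borel--Cantelli lemma applies.
\end{proof}

Both remaining conditions follow from this lemma. For \ref{S2}, the measure
$\nu_n$ counts the points of a fine net. For \ref{S3}, it comes from the
posterior given the first few observations.

\begin{proposition}\label{prop:compact}
Condition~\ref{S2} holds almost surely for any $0<\kappa<c_0^2/16$.
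\end{proposition}
\begin{proof}
See Appendix~\ref{app:compact}.
\end{proof}

\begin{proposition}\label{prop:integral}
Under Condition~\ref{cond:prior}, \ref{S3} holds almost surely for any
$0<\kappa<c_0^2/4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:integral}.
\end{proof}

By Corollary~\ref{cor:hessian} and Propositions~\ref{prop:compact}
and~\ref{prop:integral}, Lemma~\ref{lem:conditions} applies to almost every
sequence of observations. This proves Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}

The main saving comes from Lemma~\ref{lem:test}. Taking an expectation turns the
integrated likelihood into an integrated error probability, which
\eqref{eqn:dkw} bounds uniformly in $\btheta$. The only explicit integration left
is a finiteness check at one fixed sample size, where crude bounds suffice.

The facts about the MLE that serve as inputs in \citet{zhang2021} are by-products
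here. Almost surely, for large $n$, every local MLE lies within $n^{-1/q}$ of
$\btheta_0$, in a ball on which $L_n$ is strictly concave. So the local MLE is
strongly consistent and eventually unique, and any two choices of $K$ eventually
give the same estimator. Appendix~\ref{app:laplace} also recovers their
approximation of the normalizing constant,
\[
C_n\sim(2\pi)^{3/2}|\Sigma_n|^{1/2}\,\pi(\btheta_0)\,e^{L_n(\hat\btheta_n)}
\quad\text{a.s.}
\]

Finally, alternatives (a) and (b) of Condition~\ref{cond:prior} are used only to
show that $C_m<\infty$ almost surely for some fixed $m$.
Theorem~\ref{thm:main} therefore holds for every prior that has this property and
is positive and continuous at $\btheta_0$.

\appendix

\section{The Laplace approximation}\label{app:laplace}

\begin{proof}[Proof of Lemma~\ref{lem:conditions}]
Take $n$ large throughout. For a unit vector $v$, the points $\bphi_0\pm r_nv$
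lie in $K\setminus B_{r_n}$. By \ref{S2}, Taylor's theorem and \ref{S1},
\[
-2\kappa nr_n^2\ge L_n(\bphi_0+r_nv)+L_n(\bphi_0-r_nv)-2L_n(\bphi_0)
=-nr_n^2\{v^TJv+o(1)\}.
\]
Hence $v^TJv\ge2\kappa$. As a limit of Hessians, $J$ is symmetric, so it is
positive definite.

Since $R_n(\hat\bphi_n)\ge R_n(\bphi_0)=1$, condition \ref{S2} gives
$\hat\bphi_n\in B_{r_n}\subset K$. Thus $L_n'(\hat\bphi_n)=0$, and
$n\Sigma_n\to J^{-1}$ by \ref{S1}. Substitute
$\bphi=\hat\bphi_n+\Sigma_n^{1/2}h$, and define
\[
\psi_n(h)=\pi(\bphi)R_n(\bphi)/R_n(\hat\bphi_n),\qquad
H_n=\{h:\bphi\in B_{2r_n}\},
\]
with $\psi_n(h)=0$ if $\bphi\notin\Phi$. Each fixed $h$ eventually belongs to
$H_n$, because $n^{-1/2}=o(r_n)$. Taylor's theorem on the convex set $B_{2r_n}$
and \ref{S1} give
\[
\psi_n(h)=\{\pi(\bphi_0)+o(1)\}\exp\bigl[-\{\tfrac12+o(1)\}\|h\|^2\bigr],
\]
with both error terms uniform over $h\in H_n$. In particular,
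$\psi_n(h)\le2\pi(\bphi_0)e^{-\|h\|^2/4}$ on $H_n$. Outside $H_n$, condition
\ref{S3} and $R_n(\hat\bphi_n)\ge1$ give
\[
\int_{H_n^c}\psi_n(h)\,dh\le|\Sigma_n|^{-1/2}e^{-\kappa nr_n^2}
=O(n^{k/2})\exp(-\kappa n^{1-2/q})\to0 .
\]
By dominated convergence, $\psi_n\to\pi(\bphi_0)e^{-\|h\|^2/2}$ in $L^1(\R^k)$.
Consequently $C_n=e^{L_n(\hat\bphi_n)}|\Sigma_n|^{1/2}\int\psi_n$ is positive and
finite. The posterior density of $h$ is $\psi_n/\int\psi_n$, and it converges in
$L^1$ to the standard normal density. This is \eqref{eqn:main}.
\end{proof}

\section{Maximization over a compact neighborhood}\label{app:compact}

The argument below is a one-step case of bracketing, as in \citet{wong1995}.
Mixing with the true density is also a known device; see \citet{vandegeer1993}.

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
First, $p(y\given\btheta)$ is Lipschitz in $\btheta\in K^*$, uniformly in $y$.
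Wherever it is positive, \eqref{eqn:density} and Lemma~\ref{lem:derivatives} give
\[
\|\nabla_{\btheta}\,p(y\given\btheta)\|
\le C(t^{1+\xi}+t^{1+2\xi})(1+t)(1+|\log t|)^2e^{-t}\le C,
\]
because $1+\xi$ and $1+2\xi$ stay in a compact subset of $(0,\infty)$. On a
segment in $K^*$ where the density has no zero, the mean value theorem gives the
Lipschitz bound. On any other segment, use continuity and apply the mean value
theorem between each endpoint and the zero nearest to it.

Second, let $b=\xi_0+2$. Since $b>\max\{1,1+\xi_0\}$,
\[
E\,p(Y_1\given\btheta_0)^{-1/b}
=\tau_0^{1/b}\int_0^\infty t^{-(1+\xi_0)/b}e^{-(1-1/b)t}\,dt<\infty .
\]
By \eqref{eqn:max}, $n^b\min_{i\le n}p(Y_i\given\btheta_0)\to\infty$ almost
surely.

Now choose a set $G_n\subset K\setminus B_{r_n}$ of $O(n^{3b+3})$ points such
that every $\btheta\in K\setminus B_{r_n}$ is within $n^{-b-1}$ of some
$\btheta'\in G_n$. Let $\nu_n$ be counting measure on $G_n$, and put
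\[
f_n(y\given\btheta')=\frac{n\,p(y\given\btheta')+p(y\given\btheta_0)}{n+1}.
\]
By the first two steps, almost surely for large $n$, all such pairs
$\btheta,\btheta'$ and all $i\le n$ satisfy
\[
p(Y_i\given\btheta)\le p(Y_i\given\btheta')+Cn^{-b-1}
\le p(Y_i\given\btheta')+\frac{p(Y_i\given\btheta_0)}{n}
=\Bigl(1+\frac1n\Bigr)f_n(Y_i\given\btheta').
\]
Multiplying over $i$ yields $\sup_{K\setminus B_{r_n}}R_n\le eZ_n$, with $Z_n$ as
in Lemma~\ref{lem:test}. For $\btheta'\in G_n$, Lemma~\ref{lem:separation} gives
\[
\|F_{n,\btheta'}-P_{\btheta_0}\|_\infty
=\frac{n}{n+1}\|P_{\btheta'}-P_{\btheta_0}\|_\infty\ge\frac{c_0r_n}{2}.
\]
So Lemma~\ref{lem:test} applies with $\epsilon_n=c_0r_n/4$. Almost surely, the
supremum is eventually at most $\exp(1-c_0^2nr_n^2/16)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:integral}}\label{app:integral}

We first show that a fixed number of observations makes the posterior proper.
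When $\rho=0$, four suffice, as \citet{northrop2016} found for the uniform prior.

\begin{lemma}\label{lem:proper}
Under Condition~\ref{cond:prior}(b), $C_m<\infty$ almost surely for every integer
$m>\rho+3$.
\end{lemma}

\begin{proof}
For every $\xi$ and all $y_1\ne y_2$,
\begin{equation}\label{eqn:two}
\int_0^\infty\!\!\int_{\R}p(y_1\given\btheta)\,p(y_2\given\btheta)\,
\frac{d\mu\,d\tau}{\tau}=\frac1{2|y_2-y_1|}.
\end{equation}
This identity holds in any location--scale family \citep{berger1998}. To check it
for $y_1<y_2$, substitute $z_i=(y_i-\mu)/\tau$, so that
$dz_1\,dz_2=(y_2-y_1)\tau^{-3}\,d\mu\,d\tau$. The integral becomes
$(y_2-y_1)^{-1}$ times the probability that two independent draws from the
standardized density are in increasing order, which is $1/2$.

Split $C_m$, as a function of $(y_1,\dots,y_m)$, into the integrals over
$\{\xi\le1\}$ and $\{\xi>1\}$. If we integrate the first part over
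$y_3,\dots,y_m$, then \eqref{eqn:two} shows that the result is finite whenever
$y_1\ne y_2$. So this part is finite for Lebesgue-almost every sample.

For the second part, we may assume $y_1<\dots<y_m$, since the integrand is
symmetric and ties have probability zero. The integrand vanishes unless
$\tau+\xi(y_1-\mu)>0$. In that case \eqref{eqn:density} gives
\[
p(y_j\given\btheta)\le\frac1{\tau+\xi(y_j-\mu)}\le\frac1{\xi(y_j-y_1)},
\qquad j\ge3 .
\]
Applying \eqref{eqn:two} to the two remaining factors bounds the second part by
a finite multiple, depending on the sample, of
$\int_1^\infty(1+\xi)^\rho\xi^{2-m}\,d\xi$. This integral converges because
$m>\rho+3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integral}]
In case (a), take $m=0$ and $R_0=1$. In case (b), take $m$ as in
Lemma~\ref{lem:proper}. Either way, the measure
$\nu(d\btheta)=R_m(\btheta)\pi(\btheta)\,d\btheta$ is almost surely finite and
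depends only on $Y_1,\dots,Y_m$. For $n>m$,
\[
\int_{\Theta\setminus B_{r_n}}R_n(\btheta)\pi(\btheta)\,d\btheta
=\int_{\Theta\setminus B_{r_n}}\prod_{i=m+1}^n
\frac{p(Y_i\given\btheta)}{p(Y_i\given\btheta_0)}\,\nu(d\btheta).
\]
Condition on $Y_1,\dots,Y_m$, and apply Lemma~\ref{lem:test} to the sequence
$Y_{m+1},Y_{m+2},\dots$. At sample size $N=n-m$, take $f_N=p$ and
$\epsilon_N=c_0r_{N+m}/2$, and let $\nu_N$ be the restriction of $\nu$ to
$\Theta\setminus B_{r_{N+m}}$. Lemma~\ref{lem:separation} provides the required
separation. With conditional probability one, and hence with probability one, the
integral is at most $\exp\{-c_0^2(n-m)r_n^2/4\}$ for all large $n$.
\end{proof}

\end{document}
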